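# Large deviations of the Sherrington–Kirkpatrick susceptibility near its paramagnetic value: a matrix model with a moving pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spin glass susceptibility $\chi=N^{-1}\sum_{ij}\langle\sigma_i\sigma_j\rangle^2$ of the Ising Sherrington–Kirkpatrick model with Gaussian couplings and zero field, at any fixed inverse temperature $0<\beta<1$. We prove that $\mathbb P(\chi\le x)=\exp[-N^2\psi(x)+o(N^2)]$ for all $x$ in a $\beta$-dependent interval immediately below the typical value $1/(1-\beta^2)$, and we give $\psi$ explicitly. No TAP approximation is assumed. In this range, the conditioned couplings follow a one-cut random matrix model, up to relative entropy $o(N^2)$. Its potential has a simple and a double pole, at a point that moves with $x$. The rate is strictly larger than the one obtained from the TAP resolvent with a fixed pole. Above the typical value the rate at speed $N^2$ vanishes.

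**Keywords:** Sherrington–Kirkpatrick model, spin glass susceptibility, large deviations, singular potential, Coulomb fluid.

## I. Introduction

Random matrices enter mean-field spin glasses through the couplings, and in the paramagnetic phase of the Sherrington–Kirkpatrick (SK) model the link is very direct. Let $J$ be $\beta$ times the coupling matrix. For a typical sample with $\beta<1$, the matrix of spin correlations is close to the resolvent $(1+\beta^2-J)^{-1}$. This prediction of the Thouless–Anderson–Palmer (TAP) theory [1] was proved by Brennecke, Schertzer, Xu and Yau [2]; see also [3]. It implies that the susceptibility converges to $x_0=1/(1-\beta^2)$. At $\beta=1$ the limiting laws of the overlap and of the susceptibility are now known as well [4, 5]. Rare samples have been studied mainly through the free energy and the ground state energy [6, 7].

Akemann, Villamaina and Vivo [8] asked for the large deviation function of the susceptibility. They replaced the correlation matrix by the TAP resolvent, which turns the susceptibility into a linear statistic of the eigenvalues. They were led to a traceless Gaussian ensemble with a double pole at $1+\beta^2$, and they analyzed its spectral density. Whether the replacement is legitimate on events of probability $e^{-cN^2}$ was left open.

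Here we answer their question for the Ising model itself, at every $0<\beta<1$, for values of the susceptibility in a neighborhood of $x_0$. A singular potential does govern the lower tail, but it is

$$V(\lambda)=\frac{\lambda^2}{2\beta^2}+\frac{2t}{(z-\lambda)^2}-\frac{4tu}{z-\lambda},\tag{1.1}$$

where $t$, $u$ and also $z$ depend on the prescribed susceptibility. Gaussian potentials with poles of first and second order have been studied in other contexts [9]. A self-consistent position of the pole is familiar for typical samples of orthogonally invariant spin glasses [10], whose free energy is known rigorously [11–13]. To our knowledge, no exact rate for the lower tail of the susceptibility has been proved before.

Why should the answer depend on the eigenvalues alone? At speed $N^2$, biasing the eigenvectors is as affordable as moving the eigenvalues, and Ising spins are sensitive to both. Moreover, $\chi$ is not convex in $J$, and a perturbation of rank one can make it diverge. Even for a smooth observable, concentration of measure only says that a bias of cost $\delta N^2$ changes it by $O(\sqrt\delta)$, which would outweigh the cost. Our main estimate shows that such a bias can push $\chi$ below a suitable linear statistic by only $O(\delta)$. It rests on an exact double commutator identity, which writes the discrepancy as a product of two small factors.

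Several tools are borrowed. We observe the spins through Gaussian noise, as in stochastic localization [14]. Our TAP upper bound is of the type proved by Belius for Gaussian couplings [15], and it uses many replicas as in [16]. The Gaussian decomposition with a log-concave mixing measure follows Bauerschmidt and Bodineau [17]. Uniform control of the TAP Hessian by free probability appears for Gaussian couplings in [18].

Section II sets up the problem and states the theorem. Section III solves the matrix model. Section IV gives the properties of Ising spins with typical invariant couplings, which are proved in Appendices A and B. Section V contains the main estimate, and Section VI deduces the theorem. Section VII lists what remains open.

## II. The spin glass susceptibility and main result

### A. General setting

For $N\times N$ matrices we write $\mathrm{tr}=N^{-1}\mathrm{Tr}$, $\|A\|$ for the operator norm, and $\|A\|_2=(\mathrm{tr}\,A^TA)^{1/2}$. The law $\mathrm{GOE}(s)$ on real symmetric matrices has density proportional to $e^{-N\,\mathrm{Tr}W^2/4s}$. Relative entropy is denoted by $H$. Constants $K$ may change from line to line and depend only on $\beta$ unless stated otherwise. "With high probability" (w.h.p.) means with probability tending to one.

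For a symmetric matrix $J$ and $\sigma\in\{\pm1\}^N$, set

$$\mu_J(\sigma)=\frac{e^{\sigma^TJ\sigma/2}}{2^NZ(J)},\qquad F(J)=\frac1N\log Z(J),\qquad C(J)=\sum_\sigma\mu_J(\sigma)\,\sigma\sigma^T,\qquad \chi(J)=\mathrm{tr}\,C(J)^2 .$$

The SK model is $J\sim\mathbb P=\mathrm{GOE}(\beta^2)$; the diagonal of $J$ does not affect $\mu_J$. We fix $0<\beta<1$ throughout. The susceptibility of [8] is $\beta^2\chi$.

### B. Coulomb fluid formulation

The empirical spectral measure of $J$ obeys a large deviation principle at speed $N^2$ [19, 20], with the strictly convex rate function

$$\mathcal I[\rho]=\frac1{4\beta^2}\int\lambda^2d\rho-\frac12\iint\log|\lambda-\lambda'|\,d\rho\,d\rho+\frac12\log\beta-\frac38 .$$

It vanishes at the semicircle law $\rho_{\rm sc}$ on $[-2\beta,2\beta]$. In our units, the variational problem posed in [8] is

$$\psi_{\rm TAP}(x)=\inf\Big\{\mathcal I[\rho]:\ \int\lambda\,d\rho=0,\ \ \int\frac{d\rho}{(1+\beta^2-\lambda)^2}=x\Big\}.\tag{2.1}$$

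This problem ignores the sum rule $\mathrm{tr}\,C=1$, which every sample satisfies. If the correlation matrix of a rare sample is still a resolvent $(z-J)^{-1}$, then $z$ has to adjust. This suggests the conditions

$$\int\frac{d\rho}{z-\lambda}=1,\qquad\int\frac{d\rho}{(z-\lambda)^2}=x,\qquad\int\frac{d\rho}{(z-\lambda)^3}=ux .\tag{2.2}$$

The Lagrange multipliers of the first two conditions give the poles in (1.1). The third expresses stationarity in $z$.

### C. Main result

We describe the solution through a parameter $\alpha\le1$ close to $1$. Put

$$A_1=1-\alpha,\qquad A_2=A_1\frac{2+q-3\alpha q}{1+3\alpha q},\qquad A_3=A_1\frac{1+q-3\alpha q+\alpha q^2}{1+3\alpha q},\qquad c=\alpha+\sum_{j=1}^3\frac{A_jq^{j-1}}{(1-q)^j}.$$

Let $q=q(\alpha)$ be the solution near $\beta^2$ of $c^2q=\alpha\beta^2$. It exists by the implicit function theorem, since $c\equiv1$ at $\alpha=1$. Define

$$x=\frac1{c^2(1-q)}\Big[\alpha+\sum_{j=1}^3\frac{jA_jq^{j-1}}{(1-q)^{j+1}}\Big],\qquad t=\frac{A_3c^2(1-q)^3}{4q},\qquad z=c\,[1+q-q(A_1+A_2)].\tag{2.3}$$

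To first order in $1-\alpha$,

$$x_0-x\simeq\frac{\beta^2(1+2\beta^2)(1-\alpha)}{(1+3\beta^2)(1-\beta^2)^3},\qquad t\simeq\frac{(1-\beta^2)^5(1-\alpha)}{4\beta^2(1+3\beta^2)},\qquad1+\beta^2-z\simeq\frac{\beta^2(1-\alpha)}{1+3\beta^2}.\tag{2.4}$$

We can therefore use $x$ as the parameter. Set

$$\psi(x)=\int_x^{x_0}t(x')\,dx'=\frac{(1-\beta^2)^8}{8\beta^4(1+2\beta^2)}(x_0-x)^2+O\big((x_0-x)^3\big).\tag{2.5}$$

With $p=\sqrt q$, let

$$\lambda(\omega)=z-c(1-p\omega)(1-p/\omega),\qquad g(\omega)=\frac1{cq}\Big[\alpha p\omega+\sum_{j=1}^3A_j\Big(\frac{p\omega}{1-p\omega}\Big)^j\Big].\tag{2.6}$$

Let $\rho_x$ have density $\pi^{-1}\mathrm{Im}\,g(e^{i\varphi})$ at the point $\lambda(e^{i\varphi})$, for $0<\varphi<\pi$. Define $u$ by the third relation in (2.2).

The pole lies outside the support of $\rho_x$, and it is convenient to cut it off. Let $\ell=2\beta+(1-\beta)^2/2$. Fix a smooth function $\xi$ that equals $1$ on $[-\ell,\ell]$ and vanishes for $|\lambda|\ge\ell+(1-\beta)^2/4$. Put

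$$G_z(\lambda)=\frac{\xi(\lambda)}{z-\lambda},\qquad f=G_z^2-2uG_z+2u,\qquad d\mathbb Q_x=\mathcal Z_N^{-1}e^{-N^2t\,\mathrm{tr}f(J)}\,d\mathbb P .\tag{2.7}$$

Thus $\mathbb Q_x$ is the invariant ensemble with weight $e^{-N\,\mathrm{Tr}V/2}$, where $V=\lambda^2/2\beta^2+2tf$ agrees with (1.1) on $[-\ell,\ell]$ up to a constant.

**Theorem.** *For every $0<\beta<1$ there is $x_1=x_1(\beta)\in(1,x_0)$ with the following properties.*

1. *For $x_1<x<x_0$,*
$$\lim_{N\to\infty}\frac1{N^2}\log\mathbb P(\chi\le x)=-\psi(x)=-\mathcal I[\rho_x],\qquad\text{and}\qquad\psi(x)>\psi_{\rm TAP}(x).$$
2. *For such $x$, let $\mathbb Q=\mathbb P(\,\cdot\mid\chi\le x)$. Then $H(\mathbb Q|\mathbb Q_x)=o(N^2)$. In $\mathbb Q$-probability, the spectral measure of $J$ converges to $\rho_x$ and $\|C(J)-G_z(J)\|_2\to0$.*
3. *For every $1<x<x_0$, the quantity $-N^{-2}\log\mathbb P(\chi\le x)$ stays between two positive constants for large $N$.*
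4. *For every $x\ge x_0$ and $\varepsilon>0$, one has $\mathbb P(|\chi-x|<\varepsilon)\ge e^{-KN}$ for large $N$.*

## III. The one-cut solution in the planar limit

### A. The resolvent

The map $\lambda(\omega)$ sends the unit disc conformally onto the complement of an interval, with $\lambda(0)=\infty$ and $\lambda(p)=z$. The function $g$ is analytic on the closed disc. Expanding at $\omega=0$, and using $A_1=1-\alpha$ and the formula for $z$, gives $g=\lambda^{-1}+O(\lambda^{-3})$. Also, uniformly in $\varphi$,

$$\mathrm{Im}\,g(e^{i\varphi})=\beta^{-1}\sin\varphi\;[1+O(1-\alpha)].$$

Hence, for $\alpha$ near $1$, $\rho_x$ is a probability measure of mean zero with Stieltjes transform $g$. Its density is positive inside its support, and its quantile function tends uniformly to that of $\rho_{\rm sc}$ as $x\to x_0$. The formulas for $c$ and $x$ say that $g=1$ and $dg/d\lambda=-x$ at $\omega=p$. So (2.2) holds.

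The sum $g(\omega)+g(1/\omega)$ is a rational function of $\lambda$, with poles only at $z$ and $\infty$. The coefficients $A_j$ satisfy

$$A_1-A_2+A_3=\alpha q(A_1+A_2),\qquad(1-q)A_1-2A_2+3A_3=0 .$$

The first relation and $c^2q=\alpha\beta^2$ show that the sum is $\lambda/\beta^2+o(1)$ at infinity. The second says that $g\,d\lambda$ has no residue at $\omega=1/p$. Near that point $z-\lambda\sim c(1-q)(1-p\omega)$, so the triple pole has coefficient $4t$. Therefore, on the support,

$$2\,\mathrm{P.V.}\!\int\frac{d\rho_x(\lambda')}{\lambda-\lambda'}=g(\omega)+g(1/\omega)=\frac\lambda{\beta^2}+\frac{4t}{(z-\lambda)^3}-\frac{b}{(z-\lambda)^2}\tag{3.1}$$

for some constant $b$. Integrating against $\rho_x$ makes the left side vanish and gives $b=4tu$. The right side of (3.1) is thus $V'$.

### B. The matrix model and its free energy

Take $x$ so close to $x_0$ that $V''\ge1/2\beta^2$ on $\mathbb R$. By (3.1), the function $V(\lambda)-2\int\log|\lambda-\lambda'|\,d\rho_x(\lambda')$ is constant on the support. Outside the support it is strictly convex, with zero slope at the edges. Hence $\rho_x$ is the unique minimizer of $\mathcal I[\rho]+t\int f\,d\rho$. Since $\int f\,d\rho_x=x$, Varadhan's lemma gives

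$$-N^{-2}\log\mathcal Z_N\to\mathcal I[\rho_x]+tx .\tag{3.2}$$

Under $\mathbb Q_x$ the spectral measure converges to $\rho_x$, and the extreme eigenvalues converge to its edges [20, Section 2.6; 21]. By log-concavity, all moments of $\|J\|$ are bounded.

Now freeze $t$ and $f$ at their values for $x$. Then $\int f\,d\rho_{x'}=x'+O((x'-x)^2)$. Indeed, the integral equals $x'$ exactly if $z$ is replaced by $z(x')$ in $f$, and $\int\partial_zf\,d\rho_x=0$ by (2.2). The smooth function $x'\mapsto\mathcal I[\rho_{x'}]+t\int f\,d\rho_{x'}$ is minimal at $x$. It follows that $\frac d{dx}\mathcal I[\rho_x]=-t$, and so $\mathcal I[\rho_x]=\psi(x)$.

## IV. Ising spins with typical invariant couplings

Let $W_\infty$ denote the uniform distance between quantile functions. Fix $0<r_0<1/2$ with $1+r_0<1/\beta$, and put $\kappa=(1+\beta^2)/2$. Let $\varepsilon_0\le(1-\beta)^2/8$ be small, and suppose that $W_\infty(\rho,\rho_{\rm sc})\le2\varepsilon_0$.

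For $0<v\le1+r_0$, the equation $\int(\zeta-\lambda)^{-1}d\rho=v$ has a unique solution $\zeta=v^{-1}+R(v)$ to the right of the support. This defines the $R$-transform, and $|R(v)-\beta^2v|\le W_\infty(\rho,\rho_{\rm sc})$. Differentiation gives

$$R'(v)=v^{-2}-\Big(\int(\zeta-\lambda)^{-2}d\rho\Big)^{-1}.\tag{4.1}$$

For small $\varepsilon_0$ we therefore have $0\le R'\le\kappa$ on $|v-1|\le r_0$. Set

$$\Gamma(v)=\frac12\int_0^vR=\frac12\min_\zeta\Big[v\zeta-1-\int\log\big(v(\zeta-\lambda)\big)\,d\rho\Big].\tag{4.2}$$

Call a sequence of random matrices *admissible with limit $\rho$* if it is orthogonally invariant, its spectral measure converges to $\rho$ in probability, and w.h.p. this measure is within $\varepsilon_0$ of $\rho_{\rm sc}$ in $W_\infty$.

**Proposition 1.** *There are $\varepsilon_0,b_0,K>0$, depending only on $\beta$, such that the following holds. Let $J$ be admissible with limit $\rho$, and put $z=1+R(1)$ and $G=(z-J)^{-1}$. Then, w.h.p.,*

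$$F(J)=\Gamma(1)+o(1),\qquad\|C(J)-G\|_2=o(1),\tag{4.3}$$

*and, simultaneously for all symmetric $B$ with $\|B\|\le b_0$,*

$$F(J+B)\le\Gamma(1)+\tfrac12\mathrm{tr}(GB)+K\|B\|_2^2+o(1).\tag{4.4}$$

The proof is in the appendices. It is essential that $B$ may depend on $J$ in an arbitrary way.

For a probability measure $\nu$ on the cube, let $C_\nu=E_\nu\sigma\sigma^T$ and $S(\nu)=-N^{-1}H(\nu|\text{uniform})$. Then $F(J)=\max_\nu[S(\nu)+\frac12\mathrm{tr}(JC_\nu)]$, with maximizer $\mu_J$. Write

$$\theta(B)=\sigma^TB\sigma/N,\qquad\mathcal D(\nu)=\Gamma(1)-S(\nu)-\tfrac12\mathrm{tr}(JC_\nu).$$

**Corollary.** *On the event (4.4), for all $\nu$ and all symmetric $B$ with $\|B\|\le b$,*

$$E_\nu\big(\theta(B)-\mathrm{tr}\,GB\big)^2\le K_b\,\mathcal D(\nu)+o(1).\tag{4.5}$$

*Proof.* Let $w=\mathrm{tr}\,B(C_\nu-G)$, which is bounded. Apply (4.4) to $awB$, with $\nu$ as a trial measure. This gives $aw^2/2\le\mathcal D(\nu)+Ka^2b^2w^2+o(1)$. For a small constant $a$ we get $w^2\le K_b\mathcal D(\nu)+o(1)$.

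Now split the range of $\theta(B)$ into $N$ equal intervals, and apply this bound to $\nu$ conditioned on each of them. Conditioning raises $\mathcal D$ by at most $N^{-1}\log N$ on average, and (4.5) follows. ∎

## V. The susceptibility as a linear statistic

From now on $R$ and $\Gamma$ refer to $\rho_x$, so that $z=1+R(1)$ by (2.2). We take $x$ close enough to $x_0$ that Section III applies and $W_\infty(\rho_x,\rho_{\rm sc})<\varepsilon_0/2$. Then $\mathbb Q_x$ is admissible.

**Proposition 2.** *There is a constant $K_*$, depending only on $\beta$, with the following property for all $x\le x_0$ sufficiently close to $x_0$. Let $\mathbb Q$ be any sequence of laws for which*

$$\delta=N^{-2}H(\mathbb Q|\mathbb Q_x)\qquad\text{and}\qquad d^2=\mathbb E_{\mathbb Q}\|C(J)-G_z(J)\|_2^2$$

*stay bounded. Then*

$$\mathbb E_{\mathbb Q}\,\chi(J)\ge\mathbb E_{\mathbb Q}\,\mathrm{tr}f(J)+\tfrac12d^2-K_*\delta-o(1).\tag{5.1}$$

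The proof occupies this section. Write $C=C(J)$, $\Delta=C-G_z(J)$ and $\mathcal E=\delta+d\sqrt\delta+o(1)$. Since $\mathrm{tr}\,C=1$,

$$\chi=\mathrm{tr}f(J)+2\,\mathrm{tr}\big[(G_z(J)-u)\Delta\big]+\|\Delta\|_2^2 .$$

It therefore suffices to prove

$$\mathbb E\,\mathrm{tr}\big[(G_z(J)-u)\Delta\big]=O(\mathcal E),\tag{5.2}$$

with a constant depending only on $\beta$.

We use two standard facts. First, $\|h(A)-h(B)\|_2\le\mathrm{Lip}(h)\|A-B\|_2$ for symmetric $A,B$. The second is Talagrand's transport inequality [22]. Suppose that $\mathbb Q'$ has density $e^{-\mathcal U}$, where $\mathcal U(J)-N\,\mathrm{Tr}J^2/8\beta^2$ is convex. Then any $J\sim\mathbb Q$ can be coupled to $J'\sim\mathbb Q'$ so that

$$\mathbb E\|J-J'\|_2^2\le8\beta^2N^{-2}H(\mathbb Q|\mathbb Q').\tag{5.3}$$

This applies to $\mathbb Q_x$, because $V''\ge1/2\beta^2$ and the trace of a convex function is convex.

We shall repeatedly discard events of vanishing probability inside expectations. Each time, the integrand is bounded by a polynomial in operator norms that have bounded moments, or in their conditional expectations. The resulting error is $o(1)$.

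### A. Comparison with a typical matrix

Couple $J$ to $J_0\sim\mathbb Q_x$ so that $P=J-J_0$ satisfies $\mathbb E\|P\|_2^2\le K\delta$. Given $(J,J_0)$, draw $\sigma$ from $\mu_J$. Put

$$\mathcal D_0=\Gamma(1)-S(\mu_J)-\tfrac12\mathrm{tr}(J_0C)=\Gamma(1)-F(J)+\tfrac12\mathrm{tr}(PC).$$

Convexity gives $F(J)\ge F(J_0)+\frac12\mathrm{tr}\,PC(J_0)$. By (4.3), w.h.p., $F(J_0)=\Gamma(1)+o(1)$ and

$$\|C-C(J_0)\|_2\le\|\Delta\|_2+K\|P\|_2+o(1).$$

Since also $|\mathcal D_0|\le K+\|J_0\|$, we obtain

$$\mathbb E\,\mathcal D_0\le K\mathcal E .\tag{5.4}$$

The matrix $J$ may have large eigenvalues. Write $J=\bar J+T$, where $T=J\,\mathbf 1(|J|>\ell)$. W.h.p. $\|J_0\|\le2\beta+\varepsilon_0$, and then the Hoffman–Wielandt inequality gives $\|T\|_2\le K\|P\|_2$. In all cases $\|T\|_2\le\|P\|_2+\|J_0\|$. Moreover $|T|\le T^2/\ell$, and

$$\mathrm{tr}(|T|C)\le K\,\mathrm{tr}|T|+\|T\|_2\|\Delta\|_2 .$$

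Hence

$$\mathbb E\big[\mathrm{tr}\,T^2+\mathrm{tr}|T|\big]\le K\delta+o(1),\qquad\mathbb E\,\theta(|T|)\le K\mathcal E .\tag{5.5}$$

### B. Reduction to a TAP relation

Let $\phi=G_z(J)(G_z(J)-u)$. The matrices $G_z(J)-u$ and $(z-\bar J)\phi$ differ by a bounded function of $J$ that vanishes on $[-\ell,\ell]$. By (5.5), the left side of (5.2) therefore equals

$$\mathbb E\big[\theta((z-\bar J)\phi)-\mathrm{tr}\,\phi\big]+O(\mathcal E)=\mathbb E\,\mathcal T+\mathbb E\big[(z-1-\theta(\bar J))\,\theta(\phi)\big]+O(\mathcal E),\tag{5.6}$$

where

$$\mathcal T=\theta(\phi)+\theta(\bar J)\theta(\phi)-\theta(\bar J\phi)-\mathrm{tr}\,\phi .$$

The conditions (2.2) give $\int\lambda G_z\,d\rho_x=z-1$ and $\int G_z^2(G_z-u)\,d\rho_x=0$. With $G_0=G_z(J_0)$, it follows that w.h.p.

$$|\mathrm{tr}(G_0\bar J)-(z-1)|+|\mathrm{tr}(G_0\phi)|\le K\|P\|_2+o(1).$$

Apply (4.5) at $J_0$ with $\nu=\mu_J$, and use (5.4). Both $z-1-\theta(\bar J)$ and $\theta(\phi)$ then have mean square $O(\mathcal E)$, so the product in (5.6) has mean $O(\mathcal E)$. It remains to show that $\mathbb E\,\mathcal T=O(\mathcal E)$.

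### C. A double commutator identity

Fix $s>0$, depending only on $\beta$, with $s\le b_0/2$ and $3\sqrt s\le\varepsilon_0/2$. Let $W,W'\sim\mathrm{GOE}(s)$ be independent of each other and of $(J,J_0,\sigma)$. Define

$$\Pi=\sigma\sigma^T/N,\qquad Y=W+s\Pi,\qquad J^+=J+Y,\qquad T'=T+W' .$$

Given $\sigma$, the density of $Y$ relative to $\mathrm{GOE}(s)$ is $\exp(\frac12\sigma^TY\sigma-sN/4)$. By Bayes' rule,

$$\text{the law of }\sigma\text{ given }(J,J_0,Y,W')\text{ is }\mu_{J^+}.\tag{5.7}$$

Let $\mathcal F$ be the $\sigma$-field generated by $(J^+,T')$. The matrix

$$U=J^+-T'=\bar J+Y-W'$$

is $\mathcal F$-measurable, and its norm has bounded moments. Consider $X=[U,[Y,\phi]]$.

We average $\theta(X)$ over $W$ and $W'$. Terms linear in either matrix vanish. The identity $\mathbb E\,WAW=s(\mathrm{tr}A+A/N)$, valid for symmetric $A$, gives $\mathbb E_W[W,[W,\phi]]=2s(\phi-\mathrm{tr}\,\phi)$. The identity $\theta(A\Pi B)=\theta(A)\theta(B)$ gives

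$$\theta([\Pi,[\Pi,\phi]])=0,\qquad\theta([\bar J,[\Pi,\phi]])=2\theta(\bar J)\theta(\phi)-2\theta(\bar J\phi).$$

Write $C^+=C(J^+)$. Together with (5.7), these formulas yield the exact relation

$$2s\,\mathbb E\,\mathcal T=\mathbb E\,\theta(X)=\mathbb E\,\mathrm{tr}(XC^+).\tag{5.8}$$

Next let $G^+=G_{z+s}(J^+)$, and insert $U=J^+-T-W'$ in $\mathbb E\,\mathrm{tr}(XG^+)$. The term with $J^+$ vanishes, since $J^+$ commutes with $G^+$. The term with $W'$ has mean zero. The term with $T$ is bounded by $K\,\mathbb E[(\|W\|+s)\,\mathrm{tr}|T|]=O(\mathcal E)$. We may thus subtract $G^+$ in (5.8) and condition on $\mathcal F$:

$$2s\,\mathbb E\,\mathcal T=\mathbb E\,\mathrm{tr}\big[B\,(C^+-G^+)\big]+O(\mathcal E),\qquad B=[U,A],\quad A=\mathbb E\big([Y,\phi]\,\big|\,\mathcal F\big).\tag{5.9}$$

The matrix $B$ is symmetric, and $\|B\|\le K\|U\|\,\mathbb E(\|Y\|\mid\mathcal F)$. So $\|B\|$ has bounded moments and is at most $K$ w.h.p.

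### D. Both factors are small

We first bound $B$. Compare the law of $(J,Y,T')$ with the reference law $\mathbb Q_x\otimes\mathrm{GOE}(s)\otimes\mathrm{GOE}(s)$. By the chain rule, convexity and (5.5), the relative entropy is at most

$$N^2\delta+\frac{sN}4+\frac{N^2}{4s}\,\mathbb E\,\mathrm{tr}\,T^2\le N^2\big(K\delta+o(1)\big).\tag{5.10}$$

Under the reference law, the conditional density of $J$ given $(J^+,T')$ is proportional to

$$\exp\Big[-\frac N2\mathrm{Tr}V(J)-\frac N{4s}\mathrm{Tr}(J^+-J)^2\Big].$$

Let $\phi^*$ be the mean of $\phi$ under this density. The density is invariant under conjugation by every orthogonal matrix that commutes with $J^+$. Taking reflections along the eigenvectors of $J^+$ shows that $[J^+,\phi^*]=0$.

The same density satisfies the hypothesis of (5.3), and $\phi$ is a bounded Lipschitz function of $J$. Put $\Xi=\mathbb E(\phi\mid\mathcal F)-\phi^*$. We apply (5.3) conditionally on $\mathcal F$ and bound the mean conditional entropy by (5.10). This gives

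$$\mathbb E\|\Xi\|_2^2\le K\delta+o(1),\qquad\|\Xi\|\le K .$$

Since $\phi$ commutes with $J$, we have $[Y,\phi]=[J^+,\phi]$. Therefore

$$A=[J^+,\Xi]=[\bar J+Y,\Xi]+[T,\Xi],\qquad\|A\|_2\le2(\ell+\|Y\|)\|\Xi\|_2+K\|T\|_2 .$$

W.h.p. the norms of $Y$ and $U$ are at most $K$. We conclude that

$$\mathbb E\|B\|_2^2\le K\delta+o(1).\tag{5.11}$$

We turn to $C^+-G^+$. By Weyl's inequality and asymptotic freeness [20, Chapter 5], the matrix $J_1=J_0+W$ is admissible. Its limit has $R$-transform $R(v)+sv$. So Proposition 1 applies to $J_1$, with $z+s$ in place of $z$ and $\Gamma(1)+s/4$ in place of $\Gamma(1)$. Put $G_1=G_{z+s}(J_1)$.

Apply (4.4) at $J_1$ to the perturbations $s\Pi\pm aB$, where $a$ is a small constant, and use $\mu_{J^+}$ as a trial measure. Since $\|\Pi\|_2\to0$, we get w.h.p.

$$\big|\mathrm{tr}\,B(C^+-G_1)\big|\le K\big(\mathcal D_1+\|B\|_2^2\big)+o(1),\tag{5.12}$$

where

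$$\mathcal D_1=\Gamma(1)+\frac s4-S(\mu_{J^+})-\tfrac12\mathrm{tr}\big[(J_0+Y)C^+\big].$$

By (5.7), $\mathbb E\,\mathrm{tr}[(J_0+Y)C^+]=\mathbb E\,\theta(J_0+Y)=\mathbb E\,\mathrm{tr}(J_0C)+s$. Also, $N\,\mathbb E[S(\mu_J)-S(\mu_{J^+})]$ is the mutual information of $\sigma$ and $Y$ given $J$, which is at most $sN/4$. The terms in $s$ cancel exactly:

$$\mathbb E\,\mathcal D_1\le\mathbb E\,\mathcal D_0+\frac s4+\frac s4-\frac s2\le K\mathcal E .$$

Finally, $\|G_1-G^+\|_2\le K\|P\|_2+o(1)$. Combining these bounds with (5.11) and (5.12) shows that the right side of (5.9) is $O(\mathcal E)$. This proves (5.2), and hence Proposition 2. ∎

## VI. Proof of the main result

Since $K_*$ does not depend on $x$, and $t\to0$ as $x\to x_0$, we can choose $x_1$ so that all of the above holds on $(x_1,x_0)$, with $0<tK_*\le1/2$ and $z<1+\beta^2$.

**Lower bound on the probability.** Under $\mathbb Q_x$, both $\chi$ and $\mathrm{tr}f(J)$ tend to $x$ in probability, by (4.3) and (2.2). Equations (2.7) and (3.2) then give $\mathbb P(|\chi-x|<\varepsilon)\ge e^{-N^2(\psi(x)+o(1))}$ for every $\varepsilon>0$. Applying this at $x'<x$ and letting $x'\uparrow x$, we find

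$$-N^{-2}\log\mathbb P(\chi\le x)\le\psi(x)+o(1).\tag{6.1}$$

**Upper bound and conditioned law.** Let $\mathbb Q=\mathbb P(\,\cdot\mid\chi\le x)$. Then $\delta$ is bounded by (6.1), and $d\le\sqrt x+K$. By (2.7), (3.2), the bound $\mathbb E_{\mathbb Q}\chi\le x$ and Proposition 2,

$$-\frac{\log\mathbb P(\chi\le x)}{N^2}=\frac{H(\mathbb Q|\mathbb P)}{N^2}=\psi(x)+\delta+t\big(x-\mathbb E_{\mathbb Q}\mathrm{tr}f\big)+o(1)\ \ge\ \psi(x)+\frac\delta2+\frac{td^2}2-o(1).$$

Comparison with (6.1) proves the limit in part 1, and shows that $\delta\to0$ and $d\to0$. By (5.3) the spectral measure converges to $\rho_x$. This proves part 2.

**Comparison with the fixed pole.** Since $z<1+\beta^2$, the integral of $(1+\beta^2-\lambda)^{-2}$ against $\rho_x$ is smaller than $x$. Against $\rho_{\rm sc}$ it equals $x_0>x$. Both measures have mean zero, so some mixture $\tau\rho_x+(1-\tau)\rho_{\rm sc}$ with $0<\tau<1$ is feasible in (2.1). Convexity gives $\psi_{\rm TAP}(x)\le\tau\psi(x)<\psi(x)$.

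**Part 3.** The upper bound on the probability follows from part 1 by monotonicity. For the lower bound, choose $0<\beta'<\beta$ with $1/(1-\beta'^2)<x$. Under $\mathrm{GOE}(\beta'^2)$ the event $\chi\le x$ holds w.h.p., and this law has relative entropy $O(N^2)$ with respect to $\mathbb P$.

**Part 4.** The case $x=x_0$ is the typical behavior, so let $x>x_0$. Let $\Pi_1$ be the projection on the constant vector. Write $J=J^\perp+a\Pi_1$, where $a\sim N(0,2\beta^2/N)$ is independent of $J^\perp$. W.h.p., $\|J^\perp\|\le3$ and $\chi(J^\perp+a\Pi_1)<x$ for some $|a|\le1$.

At $a=10$, the constant configuration gives $F\ge7/2-\log2$, while $F\le3/2+5\,\mathrm{tr}(\Pi_1C)$. Hence $\mathrm{tr}(\Pi_1C)\ge1/4$, and $\chi\ge N/16$. So $\chi=x$ at some $a\in[-1,10]$. Since $|\partial_a\chi|\le N^2$, we have $|\chi-x|<\varepsilon$ on an interval of length $\varepsilon/N^2$ around that point. This interval has probability at least $e^{-KN}$. ∎

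## VII. Conclusions

For every $0<\beta<1$, and for values not too far below the typical one, the large deviations of the SK susceptibility are exactly those of a Coulomb fluid in the potential (1.1). This supports the approach of [8], with one change: the sum rule $\mathrm{tr}\,C=1$ moves the pole and adds a simple pole to the double one.

The result is local in $x$. We used closeness to $x_0$ in the solution of the matrix model, in Proposition 1 and in the condition $tK_*\le1/2$, and we have not computed $x_1$. For $1<x\le x_1$ we prove only that the speed is $N^2$. Whether (2.3) continues to give the rate there remains open. The curvature in (2.5) also suggests that typical fluctuations at fixed $\beta<1$ are of order $1/N$, with $N\chi$ asymptotically Gaussian of variance $4\beta^4(1+2\beta^2)/(1-\beta^2)^8$. We have not proved this.

## Appendix A: Second moment computation and proof of (4.3)

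By conditioning, we may assume that $J$ is a deterministic diagonal matrix conjugated by a Haar element of $SO(N)$. Let $\Gamma_N$ be (4.2) for its empirical spectral measure. Then $\Gamma_N\to\Gamma$, with all derivatives, on $|v-1|\le r_0$. The bounds (A.1) and (A.2) only require this measure to be within $2\varepsilon_0$ of $\rho_{\rm sc}$.

**Spherical integrals.** Fix $n$ and orthonormal vectors $e_1,\dots,e_n$. Uniformly for $|v_a-1|\le r_0$,

$$\mathbb E\exp\Big(\frac N2\sum_av_a\,e_a^TJe_a\Big)=\big(k_n(v)+o(1)\big)\exp\Big(N\sum_a\Gamma_N(v_a)\Big),\tag{A.1}$$

where $k_n$ is positive and continuous. Asymptotics of this kind are due to Guionnet and Maïda [23]; here is a short proof.

Take independent Gaussian vectors with covariances $[v_a(\zeta_a-J)]^{-1}$, where $\mathrm{tr}(\zeta_a-J)^{-1}=v_a$. Their Gram matrix has mean $NI_n$. Divide its density at $NI_n$ by the same density for standard Gaussian vectors. Conditioning the likelihood ratio on the Gram matrix shows that the quotient is the left side of (A.1) times $e^{-N\sum\Gamma_N(v_a)}$.

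In the eigenbasis of $J$, each Gram matrix is a sum of $N$ independent matrices $ww^T$, with $w\in\mathbb R^n$ Gaussian of covariance bounded above and below. Its characteristic function is bounded by $(1+|\cdot|^2/K)^{-N/4}$. The local central limit theorem therefore applies to both densities, and gives (A.1).

**Two replicas.** For configurations $\sigma,\tau$ with overlap $r=\sigma\cdot\tau/N$, put $\Phi(r)=\mathbb E\,e^{(\sigma^TJ\sigma+\tau^TJ\tau)/2}$. The matrix $\sigma\sigma^T+\tau\tau^T$ has nonzero eigenvalues $N(1\pm r)$. Write $Z=Z(J)$. For $|r|\le r_0$, (A.1) and $R'\le\kappa$ give

$$\Phi(r)\le K(\mathbb EZ)^2e^{\kappa Nr^2/2}.\tag{A.2}$$

For $|r|>r_0$, compare $J$ with a $\mathrm{GOE}(\beta^2)$ matrix having the same eigenvectors. With probability at least $1/2$ over its eigenvalues, the two matrices differ by at most $3\varepsilon_0$ in norm. Hence $\Phi(r)\le2\exp N[\beta^2(1+r^2)/2+3\varepsilon_0]$. Since $2\Gamma_N(1)\ge\beta^2/2-2\varepsilon_0$, the bound (A.2) holds for all $r$ once $10\varepsilon_0\le(\kappa-\beta^2)r_0^2$.

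For uniform spins, $\sqrt N r$ is asymptotically standard Gaussian, and $E\,e^{aNr^2/2}\le(1-a)^{-1/2}$ for $0\le a<1$. Thus $\mathbb EZ^2\le K(\mathbb EZ)^2$. By (A.1), $\Phi(w/\sqrt N)/\Phi(0)\to e^{R'(1)w^2/2}$ locally uniformly.

Let $\hat{\mathbb E}$ denote expectation with the weight $Z^2/\mathbb EZ^2$. As $\chi$ is the Gibbs average of $Nr^2$, uniform integrability and (4.1) yield

$$\hat{\mathbb E}\chi\to\frac1{1-R'(1)}=\int\frac{d\rho}{(z-\lambda)^2}=:m_2 .$$

For small $a$ of either sign, the Jensen and Cauchy–Schwarz inequalities give

$$\frac a2\,\hat{\mathbb E}\,\mathrm{tr}(GC)\le\frac1N\log\hat{\mathbb E}\,\frac{Z(J+aG)}{Z(J)}\le\frac1{2N}\log\frac{\mathbb EZ(J+aG)^2}{\mathbb EZ(J)^2}\le\frac a2m_2+Ka^2+o(1).$$

The last step uses the second moment bound for the invariant matrix $J+aG$, and the choice $\zeta=z$ in (4.2). Hence $\hat{\mathbb E}\,\mathrm{tr}(GC)\to m_2$. Since also $\mathrm{tr}\,G^2\to m_2$,

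$$\hat{\mathbb E}\|C-G\|_2^2\to0.\tag{A.3}$$

**Removing the weight.** We use an argument of Talagrand [24, Section 2.2]. By the Paley–Zygmund inequality and the bound on $\hat{\mathbb E}\chi$, the set $\{Z\ge\mathbb EZ/2,\ \chi\le K\}$ has probability bounded below. By concentration on $SO(N)$ [20, Section 4.4], the Hilbert–Schmidt distance from $J$ to this set is of order $N^{-1/2}$ in probability.

On the set, the gradient of the convex function $\log Z$ has Hilbert–Schmidt norm at most $K\sqrt N$. Together with Markov's inequality, this shows that $\log(Z/\mathbb EZ)$ is tight. The first claim of (4.3) follows. Events of vanishing weighted probability then have vanishing probability, so (A.3) gives the second claim.

Tightness, (A.2) and Markov's inequality also show that for each fixed $r_1>0$, w.h.p.,

$$\mu_J^{\otimes2}(|r|\ge r_1)\le e^{-(1-\kappa)Nr_1^2/5}.\tag{A.4}$$

## Appendix B: A uniform TAP bound and proof of (4.4)

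**A smooth majorant.** For $m\in[-1,1]^N$, let $q_m=|m|^2/N$, and let $\mathsf P_m$ be the product measure on the cube with mean $m$. Put $h(m)=H(\mathsf P_m|\text{uniform})$. Its Hessian is $D=\mathrm{diag}\big(1/(1-m_i^2)\big)\succeq I$.

Choose a small $r_1\le r_0/3$. Let $\Omega$ be a smooth function with $|\Omega''|\le1$, equal to $\Gamma(1-q)$ for $q\le2r_1$ and affine for $q\ge3r_1$. Define

$$\Psi(m)=h(m)-\tfrac12m^TJm-N\Omega(q_m),\qquad\Lambda(y)=\max_m\,[\,y\cdot m-\Psi(m)\,].$$

For small $r_1$, with $L=2/(1-\beta)^2$,

$$\nabla^2\Psi=D-J-2\Omega'(q_m)-\frac4N\Omega''(q_m)\,mm^T\succeq z-J-18r_1\succeq1/L .\tag{B.1}$$

So $\Lambda$ is smooth and even, $0\preceq\nabla^2\Lambda\preceq L$, and $\Lambda(0)=N\Gamma(1)$. Fix $\eta>0$ with

$$4\eta L^2\le r_1,\qquad8\sqrt\eta<(1-\kappa)r_1^2/5 .$$

Let $Z(J,y)=2^{-N}\sum_\sigma e^{\sigma^TJ\sigma/2+y\cdot\sigma}$. We claim that, w.h.p. and uniformly for $|y|^2\le4\eta N$,

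$$\log Z(J,y)\le\Lambda(y)+o(N),\tag{B.2}$$

$$\mathrm{Tr}\,\nabla^2\Lambda(y)+|\nabla\Lambda(y)|^2=N+o(N).\tag{B.3}$$

**Proof of (B.2).** We use the pinning lemma [25]. For any measure on the cube and any $k\le N$, there is a set of at most $k$ sites such that the covariance $\Sigma$, conditional on the spins there, satisfies $E\,\mathrm{Tr}\,\Sigma^2\le KN^2/k$.

Apply it with $k=\lfloor\sqrt N\rfloor$ to $\mu_J$ tilted by $e^{y\cdot\sigma}$. By Markov's inequality, some assignment of probability at least $2^{-k-1}$ gives a conditional measure $\nu$ with $\mathrm{Tr}\,\Sigma^2\le KN^{3/2}$. Let $m$ be its mean. Since $\nu\le e^{4\sqrt\eta N+o(N)}\mu_J$, (A.4) implies $q_m\le r_1+o(1)$. We have

$$\log Z(J,y)=y\cdot m+\tfrac12m^TJm-h(m)+\Big[\tfrac12\mathrm{Tr}(J\Sigma)-H(\nu|\mathsf P_m)\Big]+o(N).$$

It suffices to bound the bracket by $N\Gamma(1-q_m)+K\gamma N$, for arbitrarily small fixed $\gamma$.

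Divide $[-1,1]$ into intervals of length $\gamma$. Consider the vectors $m'$ whose entries are midpoints of these intervals and which satisfy $q_{m'}\le2r_1$. There are at most $(2/\gamma)^N$ of them. Fix $n$ with $n\gamma>\log(2/\gamma)$.

Let $\mathcal B_{m'}$ be the set of $n$-tuples $(\sigma^a)$ for which some orthonormal frame $(e_a)$ satisfies

$$\big|\sigma^a-m'-\sqrt{N(1-q_{m'})}\,e_a\big|\le4\gamma\sqrt N\qquad\text{for all }a .$$

By (A.1), Markov's inequality and a union bound, w.h.p. all $m'$ satisfy

$$\int_{\mathcal B_{m'}}\exp\Big(\frac12\sum_a(\sigma^a-m')^TJ(\sigma^a-m')\Big)\,d\mathsf P_{m'}^{\otimes n}\le e^{nN[\Gamma(1-q_{m'})+K\gamma]}.\tag{B.4}$$

Now take $m'$ nearest to $m$. Under $\nu^{\otimes n}$, the products $(\sigma^a-m)\cdot(\sigma^b-m)$ with $a\ne b$ have second moment $\mathrm{Tr}\,\Sigma^2=o(N^2)$. Also, $|\sigma^a-m|^2$ has mean $N(1-q_m)$ and variance $4m^T\Sigma m=o(N^2)$. Hence $\nu^{\otimes n}(\mathcal B_{m'})\to1$, uniformly in $y$.

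Use $\nu^{\otimes n}$, conditioned on $\mathcal B_{m'}$, in the Gibbs variational principle. The logarithm of the left side of (B.4) is then at least

$$n\Big[\tfrac12\mathrm{Tr}(J\Sigma)-K\gamma N-H(\nu|\mathsf P_{m'})\Big]-o(N).$$

Finally,

$$H(\nu|\mathsf P_{m'})-H(\nu|\mathsf P_m)=H(\mathsf P_m|\mathsf P_{m'})\le\sum_i\frac{(m_i-m_i')^2}{1-m_i'^2}\le\gamma N .$$

This bounds the bracket as required and proves (B.2).

**Proof of (B.3).** The vector $m=\nabla\Lambda(y)$ has $q_m\le4\eta L^2\le r_1$, and $\nabla^2\Lambda(y)=(\nabla^2\Psi(m))^{-1}$. The rank one term in (B.1) changes the trace of the inverse by $O(1)$. So we must show that, uniformly for $q_m\le r_1$,

$$\mathrm{tr}\big(D+R(1-q_m)-J\big)^{-1}=1-q_m+o(1).\tag{B.5}$$

With $E=D^{-1/2}$ we have $1-q_m=\mathrm{tr}E^2$, and the inverse in (B.5) equals

$$E\,\big[I+E\,(R(1-q_m)-J)\,E\big]^{-1}E .$$

The bracket is at least $1/L$. Both sides of (B.5) are therefore Lipschitz in $E$ for the operator norm. We may thus restrict the entries of $E$ to a fixed finite subset of $(0,1]$, which leaves $e^{O(N)}$ choices, all with $q_m\le2r_1$.

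For each choice, the left side deviates from its mean by a fixed amount with probability $e^{-cN^2}$, by concentration on $SO(N)$. It remains to compute the limit of the mean along sequences for which the spectral measure of $D$ converges.

By asymptotic freeness, $J-D$ has a limiting spectral measure supported to the left of $2\beta+\varepsilon_0-1$. Let $\tilde g$ be its Stieltjes transform, and put $v(w)=\lim\mathrm{tr}(w+D)^{-1}$. Additivity of the $R$-transform gives

$$\tilde g\big(w+R(v(w))\big)=v(w)$$

for large $w$. For all $w\ge0$ we have $(1-2r_1)/(1+w)\le v(w)\le1$, and hence

$$w+R(v(w))\ge\beta^2(1-2r_1)-\varepsilon_0>2\beta+\varepsilon_0-1 .$$

The identity therefore continues analytically to $w=0$, where it is (B.5).

**Proof of (4.4).** For positive definite $M$, let

$$\Theta(M)=N^{-1}\log E_{y\sim N(0,M)}\,e^{\Lambda(y)} .$$

If $M\preceq3\eta/2$, the Gaussian measure tilted by $e^\Lambda$ is even and strongly log-concave, with Poincaré constant at most $2\|M\|$.

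For $M=aI$ with $a\le\eta$, the tilted measure thus gives probability $1-O(1/N)$ to $|y|^2\le4\eta N$. By the heat equation, $\partial_a\Theta(aI)$ is $1/2N$ times the tilted mean of the left side of (B.3), and that quantity is at most $(L+1)N$ everywhere. Hence

$$\Theta(\eta I)=\Gamma(1)+\eta/2+o(1).\tag{B.6}$$

Next let $\|B\|\le b_0:=\eta/2$ and $M=\eta I+B$. Then

$$e^{N\eta/2}Z(J+B)=Z(J+M)=E_{y\sim N(0,M)}Z(J,y).$$

Under the weight $Z(J,y)$, the law of $y$ is a mixture of the Gaussians $N(M\sigma,M)$, so $E|y|^2\le2\eta N$. At least half of the integral therefore comes from $|y|^2\le4\eta N$, and (B.2) gives

$$F(J+B)\le\Theta(\eta I+B)-\eta/2+o(1).\tag{B.7}$$

For $\eta/2\preceq M\preceq3\eta/2$, the second derivative of $N\Theta$ in the direction $B$ is

$$\tfrac12\mathrm{Tr}(M^{-1}B)^2-E\big[y^TM^{-1}BM^{-1}BM^{-1}y\big]+\tfrac14\mathrm{Var}\big(y^TM^{-1}BM^{-1}y\big),$$

with averages taken in the tilted measure. The middle term is nonpositive. Since $y$ has mean zero, two applications of the Poincaré inequality bound the variance by $K\,\mathrm{Tr}B^2$. Taylor's formula, (B.6) and (B.7) now give

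$$F(J+B)\le\Gamma(1)+\tfrac12\mathrm{tr}(G'B)+K\|B\|_2^2+o(1),$$

where the matrix $G'$ does not depend on $B$.

On the other hand, convexity and (4.3) give $F(J+B)\ge\Gamma(1)+\frac12\mathrm{tr}(GB)-o(1)$. Compare the two bounds at $\pm aB$, and let $a\to0$ after $N\to\infty$. This shows that $\sup_{\|B\|\le b_0}|\mathrm{tr}(G-G')B|\to0$. We may thus replace $G'$ by $G$, which proves (4.4). ∎

## References

1. D. J. Thouless, P. W. Anderson and R. G. Palmer, Phil. Mag. **35**, 593 (1977).
2. C. Brennecke, A. Schertzer, C. Xu and H.-T. Yau, *The two point function of the SK model without external field at high temperature*, arXiv:2212.14476.
3. A. El Alaoui and J. Gaitonde, *Bounds on the covariance matrix of the Sherrington–Kirkpatrick model*, Electron. Commun. Probab. (2024).
4. H. Du and B. Huang, *Overlap distribution of the critical Sherrington–Kirkpatrick model*, arXiv:2608.08752.
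5. Y. R. Pei, *Disorder transfer for the critical SK overlap law*, arXiv:2609.14273.
6. G. Parisi and T. Rizzo, *Large deviations in the free-energy of mean-field spin-glasses*, arXiv:0706.1180.
7. H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine and J.-C. Mourrat, *One-sided large deviations for the ground-state energy of spin glasses*, arXiv:2603.06368.
8. G. Akemann, D. Villamaina and P. Vivo, Phys. Rev. E **89**, 062146 (2014), arXiv:1402.0755.
9. F. Mezzadri and M. Y. Mo, *On an average over the Gaussian unitary ensemble*, Int. Math. Res. Not. (2009).
10. G. Parisi and M. Potters, *Mean-field equations for spin models with orthogonal interaction matrices*, arXiv:cond-mat/9503009.
11. B. B. Bhattacharya and S. Sen, J. Stat. Phys. **162**, 63 (2016); Z. Fan and Y. Wu, arXiv:2105.02797.
12. Z. Fan, T. Misiakiewicz, L. Wang and G. G. Wen, arXiv:2607.10102.
13. OpenAI, *All-temperature pressure for orthogonally invariant Ising spin glasses*, preprint (2026), github.com/openai/math.
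14. R. Eldan, Geom. Funct. Anal. **23**, 532 (2013); A. El Alaoui and A. Montanari, IEEE Trans. Inf. Theory **68**, 7423 (2022).
15. D. Belius, *High temperature TAP upper bound for the free energy of mean field spin glasses*, arXiv:2204.00681.
16. W.-K. Chen, D. Panchenko and E. Subag, *Generalized TAP free energy*, Comm. Pure Appl. Math. **76** (2023).
17. R. Bauerschmidt and T. Bodineau, J. Funct. Anal. **276**, 2582 (2019).
18. E. Davies, H. Lee, J. S. Sandhu and J. Shi, arXiv:2605.03718; H. Lee, J. S. Sandhu and J. Shi, arXiv:2609.30590.
19. G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **108**, 517 (1997).
20. G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).
21. G. Borot and A. Guionnet, Commun. Math. Phys. **317**, 447 (2013).
22. M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996); F. Otto and C. Villani, J. Funct. Anal. **173**, 361 (2000).
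23. A. Guionnet and M. Maïda, J. Funct. Anal. **222**, 435 (2005).
24. M. Talagrand, *Spin Glasses: A Challenge for Mathematicians* (Springer, 2003).
25. A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008); P. Raghavendra and N. Tan, Proc. SODA (2012); V. Jain, F. Koehler and A. Risteski, Proc. STOC (2019).
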